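\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\height}{\mathrm{ht}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\TreeName}{\texttt{TreeName}}

\title{Memoryless Worker-Task Assignment and Hamming Densification\\
with Log-Star Dependence on the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In memoryless worker-task assignment, $w$ workers must be matched to a multiset of $w$ tasks from a domain of size $t$. The matching is a deterministic function of the multiset, and replacing one task should make few workers switch. Berger, Kuszmaul, Polak, Tidor and Wein achieved switching cost $O(\log w\log(wt))$ and proved a lower bound of $\Omega(\log^*t)$ for a suitable $w$, leaving the dependence on $t$ open between $\log^*t$ and $\log t$. We show that the answer is $\log^*t$. We construct an assignment with switching cost $O(\log^*t\cdot\log w/\log\log^*t)$, and conclude that the optimal cost is $\Theta(\min\{w,\log^*t\})$ whenever $w$ is at most polynomial in $\log^*t$. The same bounds hold for the distortion of embedding $w$-sparse binary vectors into a Hamming space of dimension $w$, and the lower bound persists for much larger target dimensions. The construction is a deterministic counterpart of the Reorder-Slice-Compute approach to private learning of thresholds. It names every task by a small tree, in such a way that an insertion creates one new name and changes at most one old name per edge of the new tree.
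\end{abstract}

\section{Introduction}

To model how ant colonies divide their labor, Su, Su, Dornhaus and Lynch~\cite{SSDL17} studied workers that see the current demand for each task, but neither communicate nor remember the past. Each worker chooses a task as a function of the demands alone, and together they must meet the demands exactly. Since changing tasks is expensive, a small change in the demands should move only a few workers.

\begin{definition}[\cite{SSDL17,BKPTW22}]\label{def:assignment}
An \emph{assignment function} for $w$ workers and $t$ tasks maps every multiset $T$ of $w$ elements of $\{0,\dots,t-1\}$ to a vector $\phi(T)\in\{0,\dots,t-1\}^w$ that lists the elements of $T$ in some order. Its \emph{switching cost} is the largest number of coordinates in which $\phi(T)$ and $\phi(T')$ differ, over all $T,T'$ such that $T'$ is obtained from $T$ by replacing one element. The least possible switching cost is denoted $s_{w,t}$.
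\end{definition}

In the language of data structures, $s_{w,t}$ is the worst-case number of cells rewritten by an update to a full array whose layout is deterministic and history independent. It has two parameters, and they raise different questions. This paper is about the dependence on the domain size $t$.

Throughout, logarithms are in base two and $[n]=\{1,\dots,n\}$. We write $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and $\log^*t$ is the least $j$ with $\tow(j)\ge t$.

\subsection{On the known bounds for the switching cost}

Listing the tasks in sorted order gives $s_{w,t}\le\min\{w,t-1\}$~\cite{SSDL17}. Su and Wein~\cite{SW20} proved lower bounds of $3$ and, for very large $t$, of $4$. Berger, Kuszmaul, Polak, Tidor and Wein~\cite{BKPTW22} then improved both sides. They showed that
\[
s_{w,t}=O(\log w\cdot\log(wt)),
\]
and that $s_{w,t}=w$ once $t\ge\tow(Cw)$ for a suitable constant $C$. Later, Kuszmaul~\cite{Kuszmaul23} obtained a nearly logarithmic lower bound in terms of $w$, as a consequence of his lower bound for history-independent storage allocation.

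The dependence on $t$ comes entirely from the worst-case requirement. For any fixed pair $T,T'$, a suitable random assignment function has expected cost $O(\log w)$, whatever the value of $t$~\cite{BKPTW22}. The factor $\log(wt)$ above pays for a union bound over all inputs, while the lower bound shows only that $\Omega(\log^*t)$ is necessary. Berger et al.\ point out this gap explicitly~\cite[Section~1.1]{BKPTW22}. To see its size, ask how large the domain must be before a constant fraction of the workers can be forced to switch. Their upper bound says nothing once $t\ge 2^w$, and their lower bound starts at a tower of height $\Theta(w)$.

\subsection{Embedding sparse vectors in few coordinates}

An assignment function can also be read as a metric embedding~\cite{SW20,BKPTW22}. It maps a binary vector of length $t$ with $w$ ones to a vector of length $w$ over a larger alphabet, and it roughly preserves Hamming distances. Berger et al.\ call this \emph{densification into Hamming space}, and achieve distortion $O(\log w\log t)$. They ask whether this is optimal, and whether a larger target dimension allows smaller distortion.

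\subsection{Our contributions}

Our main result replaces the logarithmic dependence on $t$ by an iterated logarithm.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{thm:intro-upper}
For all $w$ and $t$,
\[
s_{w,t}=O\left(\log^*t\cdot\frac{\log w}{\log(1+\log^*t)}\right).
\]
\end{theorem}

We also extend the lower bound of~\cite{BKPTW22} to any number of workers, in the form $s_{w,t}\ge\min\{w,\ \log^*t-\log^*w-4\}$. On large domains the two bounds meet.

\begin{theorem}[Informal version of Corollary~\ref{cor:tight}]\label{thm:intro-tight}
If $w\le(\log^*t)^{O(1)}$, then $s_{w,t}=\Theta(\min\{w,\log^*t\})$. The smallest domain on which a constant fraction of the workers can be forced to switch has size $\tow(\Theta(w))$.
\end{theorem}

Thus the tower in the lower bound of~\cite{BKPTW22} is necessary, and its height is correct up to a constant factor. We do not determine $s_{w,t}$ up to a constant for all parameters. When $w$ is superpolynomial in $\log^*t$, it remains open whether the dependence on $w$ has to multiply $\log^*t$ or can be added to it.

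\subsubsection{Reordering and slicing without noise}

Our starting point is the Reorder-Slice-Compute paradigm of Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23}, from differential privacy. It was designed to control a ``domino effect'', which also explains why the sorted assignment fails.

\begin{example}\label{ex:domino}
Give the $i$th smallest task to worker $i$. In passing from $\{0,\dots,w-1\}$ to $\{1,\dots,w\}$ only one task is replaced, but each task pushes out its neighbor, and all $w$ workers switch.
\end{example}

The algorithm of~\cite{CLNSS23} for learning thresholds, which builds on~\cite{BNSV15,KLMNS20}, repeatedly sorts its data, slices off some extreme points, and replaces each remaining point by a level in a binary tree. Each round shrinks the domain logarithmically, so there are about $\log^*t$ rounds. The analysis rests on the steps being \emph{adjacency preserving}: two executions that start one element apart stay one element apart, although the identity of the extra element changes. One can therefore follow that element and pay only where it matters. Cohen et al.\ then add noise to the slice sizes, which soon eliminates it.

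We use the same plan, with switches in place of privacy loss. Adjacency preservation is what makes the costs of the rounds add up; a round that turned one difference into two would lead to a cost of $2^{\log^*t}$. Two things are different in our setting. There is no noise, so the extra element never disappears and we must bound the length of its journey. Moreover, different tasks need different workers, so each step must be injective, whereas many points may be mapped to the same level of the tree.

\subsubsection{Our new upper bound for worker-task assignment}

We give the elements of a set $S$ distinct \emph{names} from a small collection. Sort $S$, slice off its maximum, and send each other element to the node of the binary tree at which it separates from its successor. We must now tell these nodes apart, and we use two recursive calls to do so.

The first call names each node among the nodes of its own level. Say that our node, at level $d$, receives the name $a$. It would be natural to name the level $d$ next, among all occupied levels. However, a change in that name would affect every node at level $d$. So the second call names $d$ only among \emph{the levels in which the name $a$ is in use}. This gives a level a separate name for each of its nodes, and each can change without affecting the others. If the second call returns $b$, the final name is the pair $(a,b)$.

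These nested pairs can be drawn as rooted trees, and three facts complete the analysis.
\begin{enumerate}[itemsep=0pt]
\item An insertion creates one new name $\tau$, and renames at most one element per edge of $\tau$.
\item Names have height at most $\log^*t$, since the second call works in a logarithmically smaller domain.
\item A name with many long branches can only occur in a large set.
\end{enumerate}
The last two facts bound the number of edges in a name, and also the number of possible names. A sorting network then turns the names into workers.

Several ingredients have precedents. Replacing consecutive numbers by the position where they differ is the step behind deterministic coin tossing~\cite{CV86}. Recursing on the branching nodes of one level is reminiscent of order shattering~\cite{ARS02} and of the Cerlienco--Mureddu correspondence~\cite{CM95}. The ``compatibility'' property of~\cite{BKPTW22} plays the role of adjacency preservation in their hashing scheme, and sorting networks were used for renaming in~\cite{AACGZ11}. What is new here is the double recursion and its analysis through trees.

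\subsubsection{Our results for densification}

Theorem~\ref{thm:intro-upper} shows that the distortion obtained in~\cite{BKPTW22} is not optimal. On large domains we also answer their second question: the dimension can be raised as far as $\tow(\lfloor\frac12\log^*t\rfloor)$ without gaining more than a constant factor.

\begin{theorem}[Informal version of Theorems~\ref{thm:embed-upper} and~\ref{thm:lower}]
Binary vectors of length $t$ with $w$ ones embed into a Hamming space of dimension $w$ with distortion $O(\log^*t\cdot\log w/\log(1+\log^*t))$. Every embedding into a Hamming space of dimension $m\ge w$, over any alphabet, has distortion at least $\min\{w,\ \log^*t-\log^*m-4\}$.
\end{theorem}

\subsection{Paper structure}
Section~\ref{sec:relabel} sets up the composition of adjacency-preserving steps. Section~\ref{sec:assignment} contains the naming algorithm and the proof of Theorem~\ref{thm:intro-upper}. Section~\ref{sec:densification} treats embeddings and proves the lower bounds. The only outside result used in the proofs is the existence of sorting networks of logarithmic depth.

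\section{Adjacency-Preserving Relabelings}\label{sec:relabel}

It is convenient to analyze single insertions, and to treat a replacement as a deletion followed by an insertion.

\paragraph{Notation.} A \emph{relabeling} $R$ specifies, for each set $S$ in some family of finite sets, an injective map $R_S$ with domain $S$. We write $R(S)$ for the image of $R_S$.

\begin{definition}
A relabeling $R$ is \emph{adjacency preserving} if $R(S)\subseteq R(S')$ for all sets $S$ and $S'=S\cup\{x\}$ in its family, where $x\notin S$. The \emph{cost} of this insertion is the number of $y\in S$ with $R_S(y)\ne R_{S'}(y)$.
\end{definition}

By injectivity, $R(S')\setminus R(S)$ then consists of exactly one label. This label need not be the one given to $x$.

\begin{lemma}[Composition]\label{lem:compose}
Let $S_i\subseteq S_i'$ be finite sets, for $0\le i\le k$. For $i\in[k]$, let $g_i:S_{i-1}\to S_i$ and $g_i':S_{i-1}'\to S_i'$ be bijections that disagree on at most $c_i$ elements of $S_{i-1}$. Then $g_k\circ\dots\circ g_1$ and $g_k'\circ\dots\circ g_1'$ disagree on at most $c_1+\dots+c_k$ elements of $S_0$.
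\end{lemma}

\begin{proof}
Suppose that they disagree on $y$, and let $i$ be the first step after which the two trajectories of $y$ differ. Then $g_i$ and $g_i'$ disagree on $(g_{i-1}\circ\dots\circ g_1)(y)$. Since $g_{i-1}\circ\dots\circ g_1$ is injective, at most $c_i$ elements $y$ have this value of $i$.
\end{proof}

\section{Memoryless Worker-Task Assignment}\label{sec:assignment}

\subsection{Preliminaries}

A \emph{comparator network} on the wires $[n]$ is a sequence of layers. Each layer is a set of disjoint ordered pairs of wires. A pair $(i,j)$ puts the larger of its two values on wire $i$ and the smaller on wire $j$.

\begin{theorem}[Ajtai, Koml\'os and Szemer\'edi~\cite{AKS83}]\label{thm:aks}
For every $n\ge2$ there is a comparator network on $[n]$ with $O(\log n)$ layers that sorts every input into non-increasing order.
\end{theorem}

We use it for the last step of the construction, when the domain is already small.

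\begin{lemma}\label{lem:pack}
For every $n\ge2$ there is an adjacency-preserving relabeling $Q$ of the subsets of $[n]$ such that $Q(X)=[|X|]$ for all $X$, and every insertion has cost $O(\log n)$.
\end{lemma}

\begin{proof}
Put a token on each wire of $X$, and move the tokens through the network of Theorem~\ref{thm:aks} as follows. If a pair $(i,j)$ holds exactly one token, the token leaves on wire $i$. All other tokens keep their wires. The indicator vector of the occupied wires evolves exactly as in the network, so the tokens end on the wires $[|X|]$. This defines $Q_X$.

Consider one layer, and add a token on a free wire. If the wire is unpaired, or its partner is free, then no old token is affected and the output gains one wire. Otherwise, the occupied outputs of its pair $(i,j)$ grow from $\{i\}$ to $\{i,j\}$, and only the token on the partner wire can be affected. So each layer is adjacency preserving with cost at most $1$, and Lemma~\ref{lem:compose} applies.
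\end{proof}

\subsection{The TreeName algorithm}

\subsubsection{Setup}

\paragraph{Branching nodes.} Let $S$ be a finite set of non-negative integers. For $d\ge0$ define
\[
P_d(S)=\{\lfloor x/2^d\rfloor:x\in S\},\qquad
V_d(S)=\{u:\ 2u\in P_d(S)\text{ and }2u+1\in P_d(S)\}.
\]
Thus $V_d(S)$ is the set of binary prefixes after which $S$ branches at bit $d$. Every $u\in P_{d+1}(S)$ has one or two of $2u,2u+1$ in $P_d(S)$, and it has two exactly when $u\in V_d(S)$. Therefore
\begin{equation}\label{eq:prefix}
V_d(S)\subseteq P_{d+1}(S)\qquad\text{and}\qquad |P_d(S)|=|P_{d+1}(S)|+|V_d(S)|.
\end{equation}
Let $B(S)=\{(d,u):d\ge0,\ u\in V_d(S)\}$ be the set of all branching nodes.

For nonempty $S$ we define a map $\alpha_S$ on $S$. Set $\alpha_S(\max S)=\bot$. For any other $y\in S$, let $y^+$ be the next larger element of $S$, let $d$ be the most significant bit in which $y$ and $y^+$ differ (the least significant bit is bit $0$), and set $\alpha_S(y)=(d,\lfloor y/2^{d+1}\rfloor)$.

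\begin{lemma}\label{lem:slice}
Let $S$ be nonempty.
\begin{enumerate}[itemsep=0pt]
\item The map $\alpha_S$ is a bijection from $S$ to $B(S)\cup\{\bot\}$. In particular, $|B(S)|=|S|-1$.
\item If $S'=S\cup\{x\}$ with $x\notin S$, then $B(S')$ is obtained by adding one pair to $B(S)$, and $\alpha_S$ and $\alpha_{S'}$ disagree on at most one element of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\alpha_S(y)=(d,u)$ if and only if $\lfloor y/2^d\rfloor=2u$ and $\lfloor y^+/2^d\rfloor=2u+1$. This implies $(d,u)\in B(S)$. Conversely, for $(d,u)\in B(S)$ it holds for exactly one $y$, the largest element of $S$ with $\lfloor y/2^d\rfloor=2u$. This proves Item~1.

For Item~2, the inclusion $B(S)\subseteq B(S')$ is clear from the definition, and the sizes differ by one by Item~1. The value $\alpha_S(y)$ is determined by $y$ and its successor, or by the absence of a successor. Inserting $x$ changes this information only for the largest element of $S$ below $x$, if there is one.
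\end{proof}

\paragraph{Names.} A \emph{name} is a finite rooted tree in which the children of every vertex are ordered. We write $\bullet$ for the tree with one vertex. For names $a$ and $b$, let $a\oplus b$ be obtained from $a$ by attaching the root of $b$ as a new last child of the root of $a$. Every name other than $\bullet$ equals $a\oplus b$ for a unique pair $(a,b)$.

We use three statistics of a name: its number of edges $e$, its height $\height$, and its \emph{weight} $f$. They are given by $e(\bullet)=\height(\bullet)=0$, $f(\bullet)=1$, and
\begin{align*}
e(a\oplus b)&=e(a)+e(b)+1,\\
\height(a\oplus b)&=\max\{\height(a),\height(b)+1\},\\
f(a\oplus b)&=f(a)\cdot(f(b)+1).
\end{align*}

\subsubsection{The algorithm}

Algorithm \TreeName{} computes a map $N_S$ from $S$ to names. As before, $N(S)$ is its image. For $S=\emptyset$ the map is empty.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
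\textbf{Algorithm} \TreeName

\textbf{Input:} A finite nonempty set $S$ of non-negative integers.
\begin{enumerate}[topsep=3pt,itemsep=2pt]
\item\label{step:slice} \emph{Reorder and slice.} Sort $S$ and set $N_S(\max S)=\bullet$. Replace every other $y\in S$ by the pair $\alpha_S(y)=(d,u)$.
\item\label{step:within} \emph{Name the nodes within each level.} For every $d$ with $V_d(S)\neq\emptyset$, recursively compute $N_{V_d(S)}$. Replace each pair $(d,u)$ by $(d,a)$, where $a=N_{V_d(S)}(u)$.
\item\label{step:across} \emph{Regroup and name the levels.} For every name $a$, let
\[
D_a(S)=\{d:\ a\in N(V_d(S))\}.
\]
If $D_a(S)\ne\emptyset$, recursively compute $N_{D_a(S)}$. Replace each pair $(d,a)$ by $a\oplus b$, where $b=N_{D_a(S)}(d)$. This is $N_S(y)$ for the element $y$ that the pair came from.
\end{enumerate}}}
\medskip

Each of the sets $V_d(S)$ and $D_a(S)$ has at most $|B(S)|=|S|-1$ elements. Hence the recursion terminates, and we can argue by induction on $|S|$.

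By induction the recursive maps are injective. So Step~\ref{step:within} is a bijection from $B(S)$ to the set of pairs
\[
A(S)=\{(d,a):a\in N(V_d(S))\}=\{(d,a):d\in D_a(S)\},
\]
and Step~\ref{step:across} is a bijection from $A(S)$ to $\{a\oplus b:b\in N(D_a(S))\}$. Together with Lemma~\ref{lem:slice}, this shows that $N_S$ is injective and that, for nonempty $S$,
\begin{equation}\label{eq:image}
N(S)=\{\bullet\}\cup\{a\oplus b:\ a\text{ is a name and }b\in N(D_a(S))\}.
\end{equation}

\begin{example}
Let $p_1=\bullet\oplus\bullet$ and $p_2=\bullet\oplus p_1$ be the paths with one and two edges, and let $q=p_1\oplus\bullet$ be a root with two children. In the set $\{0,1,2\}$ the elements are named $p_2,p_1,\bullet$, respectively. In $\{0,1,2,3\}$ they are named $q,p_1,p_2,\bullet$. Inserting $3$ has created the name $q$, which has two edges, and has renamed two elements.
\end{example}

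\subsubsection{Cost and size analysis}

\paragraph{Cost analysis.} The cost of an insertion can be read off the name that it creates.

\begin{lemma}\label{lem:cost}
Let $S'=S\cup\{x\}$ with $x\notin S$. There is a name $\tau\notin N(S)$ such that $N(S')=N(S)\cup\{\tau\}$, and $N_S$ and $N_{S'}$ disagree on at most $e(\tau)$ elements of $S$.
\end{lemma}

\begin{proof}
We use induction on $|S'|$. If $S=\emptyset$, take $\tau=\bullet$. Otherwise, we compare the executions on $S$ and $S'$ step by step. We regard $\bot$ as being fixed by Step~\ref{step:within} and sent to $\bullet$ by Step~\ref{step:across}, in both executions.

\smallskip\noindent\textbf{Step 1.} By Lemma~\ref{lem:slice}, $B(S')=B(S)\cup\{(d,u)\}$ for one new pair $(d,u)$. The two maps of this step disagree on at most one element of $S$.

\smallskip\noindent\textbf{Step 2.} We have $V_d(S')=V_d(S)\cup\{u\}$, and all other levels are unchanged. Since $|V_d(S')|<|S'|$, the induction hypothesis gives $N(V_d(S'))=N(V_d(S))\cup\{a\}$ for a new name $a$, with at most $e(a)$ elements of $V_d(S)$ renamed. So $A(S')=A(S)\cup\{(d,a)\}$, and the two maps of this step disagree on at most $e(a)$ elements of $B(S)$.

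\smallskip\noindent\textbf{Step 3.} It follows that $D_a(S')=D_a(S)\cup\{d\}$ with $d\notin D_a(S)$, and that $D_{a'}(S')=D_{a'}(S)$ for all $a'\ne a$. Since $|D_a(S')|<|S'|$, the induction hypothesis gives $N(D_a(S'))=N(D_a(S))\cup\{b\}$ for a new name $b$, with at most $e(b)$ elements of $D_a(S)$ renamed. So the two maps of this step disagree on at most $e(b)$ elements of $A(S)$.

\smallskip
By~\eqref{eq:image}, $N(S')=N(S)\cup\{\tau\}$ for the new name $\tau=a\oplus b$. By Lemma~\ref{lem:compose}, at most $1+e(a)+e(b)=e(\tau)$ elements of $S$ are renamed.
\end{proof}

\paragraph{Size analysis.} Next we show that the domain limits the height of a name, and that the size of the set limits its weight.

\begin{lemma}\label{lem:names}
Let $S\subseteq\{0,\dots,\tow(L)-1\}$, where $L\ge0$. Every $\tau\in N(S)$ satisfies $\height(\tau)\le L$ and $f(\tau)\le|S|$.
\end{lemma}

\begin{proof}
We use induction on $|S|$, for all $L$ at once. The claim is clear for $\tau=\bullet$. Otherwise $|S|\ge2$, which forces $L\ge1$, and by~\eqref{eq:image} we have $\tau=a\oplus b$ with $b\in N(D)$, where $D=D_a(S)$. The set $D$ is nonempty, and $a\in N(V_d(S))$ for every $d\in D$.

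Each $V_d(S)$ is a subset of $\{0,\dots,\tow(L)-1\}$. The elements of $S$ are smaller than $2^{\tow(L-1)}$, so $D\subseteq\{0,\dots,\tow(L-1)-1\}$. By induction,
\[
\height(a)\le L,\qquad \height(b)\le L-1,\qquad |D|\ge f(b),\qquad |V_d(S)|\ge f(a)\ \text{ for all }d\in D.
\]
The first two inequalities give $\height(\tau)\le L$.

For the weight, let $d^*=\max D$. Summing the identity in~\eqref{eq:prefix} over $d\le d^*$, and then using the inclusion in~\eqref{eq:prefix} for $d^*$, we get
\[
|S|=|P_{d^*+1}(S)|+\sum_{d=0}^{d^*}|V_d(S)|
\ \ge\ |V_{d^*}(S)|+\sum_{d\in D}|V_d(S)|
\ \ge\ f(a)\,(1+f(b))=f(\tau).\qedhere
\]
\end{proof}

Let $\calT(L,w)$ be the set of names of height at most $L$ and weight at most $w$.

\begin{lemma}\label{lem:trees}
Let $L\ge1$ and $w\ge2$. Then $|\calT(L,w)|\le(L^2+1)^{\log w}$, and every $\tau\in\calT(L,w)$ satisfies
\[
e(\tau)\le\frac{2L\log w}{\log(L+1)}.
\]
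\end{lemma}

\begin{proof}
For a vertex $v$ of a name $\tau$, let $\tau_v$ be the subtree formed by $v$ and its descendants, and let $|\tau_v|$ be its number of vertices. Unrolling the definition of the weight gives
\begin{equation}\label{eq:product}
f(\tau)=\prod_{c\text{ a child of the root}}(f(\tau_c)+1).
\end{equation}
The product is at least $1+\sum_c f(\tau_c)$, so $f(\tau)\ge|\tau|$ by induction.

Call a set $U$ of non-root vertices an \emph{antichain} if none of them is an ancestor of another. We claim that $f(\tau)\ge\prod_{v\in U}(|\tau_v|+1)$ for every antichain $U$. Consider the factor of a child $c$ in~\eqref{eq:product}. If $c\in U$, then $c$ is the only vertex of $U$ in $\tau_c$, and the factor is at least $|\tau_c|+1$. If $c\notin U$, then by induction the factor is at least the product of $|\tau_v|+1$ over the vertices $v\in U$ that lie in $\tau_c$. The claim follows. Hence, for $\tau\in\calT(L,w)$ and every antichain $U$,
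\begin{equation}\label{eq:antichain}
\sum_{v\in U}\log(|\tau_v|+1)\le\log w.
\end{equation}

To bound $e(\tau)$ we count the non-root vertices. Call such a vertex $v$ \emph{small} if $|\tau_v|\le L$, and \emph{big} otherwise.
\begin{itemize}
\item The small vertices with no small proper ancestor form an antichain, and their subtrees contain all small vertices. By concavity, $z\le L\log(z+1)/\log(L+1)$ for $0\le z\le L$. So by~\eqref{eq:antichain} there are at most $L\log w/\log(L+1)$ small vertices.
\item The big vertices with no big proper descendant form an antichain. By~\eqref{eq:antichain} it has at most $\log w/\log(L+1)$ members. Every big vertex lies on the path from the root to one of them, and each such path has at most $L$ non-root vertices. So there are at most $L\log w/\log(L+1)$ big vertices.
\end{itemize}
Adding the two counts gives the bound on $e(\tau)$.

Finally, the non-root leaves form an antichain, so there are at most $\log w$ of them. A name is determined by its depth-first walk. For each non-root leaf in turn, this walk has one descending run and one ascending run, both of length in $[L]$. Padding with a blank symbol, we encode $\tau$ by a word of length $\lfloor\log w\rfloor$ over an alphabet of size $L^2+1$.
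\end{proof}

\subsection{Near optimal assignment on large domains}

We now prove Theorem~\ref{thm:intro-upper}, in the following form.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $w,t\ge2$, with $L=\log^*t$,
\[
s_{w,t}\le C\cdot\frac{L\log w}{\log(L+1)}.
\]
\end{theorem}

\begin{proof}
We define the assignment for every multiset $T$ of at most $w$ tasks. For $j\in[w]$, let $T_j$ be the set of tasks whose multiplicity in $T$ is at least $j$. The \emph{copies} of $T$ are the pairs $(j,i)$ with $i\in T_j$. There are $|T|$ of them. We map them bijectively to the workers $[|T|]$ in two stages.
\begin{enumerate}
\item Send $(j,i)$ to $(j,N_{T_j}(i))$. This map is injective. Since $t\le\tow(L)$ and $|T_j|\le w$, Lemma~\ref{lem:names} shows that its image lies in $[w]\times\calT(L,w)$. Fix once and for all an identification of $[w]\times\calT(L,w)$ with $[n]$. By Lemma~\ref{lem:trees}, $\log n=O(\log w\cdot\log(L+1))$.
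\item Apply the relabeling of Lemma~\ref{lem:pack} to the resulting subset of $[n]$.
\end{enumerate}
The worker that receives the copy $(j,i)$ performs task $i$. For $|T|=w$ this defines $\phi(T)$.

Adding one task to $T$ inserts one element into one set $T_j$. By Lemma~\ref{lem:cost}, the first stage is adjacency preserving, and its cost is at most $e(\tau)$ for a name $\tau\in\calT(L,w)$. By Lemmas~\ref{lem:compose}, \ref{lem:pack} and~\ref{lem:trees}, the number of old copies that change worker is at most
\[
c=\frac{2L\log w}{\log(L+1)}+O(\log w\cdot\log(L+1))=O\left(\frac{L\log w}{\log(L+1)}\right),
\]
where we used $\log^2(L+1)=O(L)$.

Now let $T$ and $T'$ have size $w$ and differ by one replacement. Both are obtained by adding a task to the same multiset $T^-$ of size $w-1$. All but at most $2c$ copies of $T^-$ have the same worker under $T^-$, $T$ and $T'$, and those workers do not switch. Thus $\phi(T)$ and $\phi(T')$ differ in at most $2c+1$ coordinates. As $L\log w/\log(L+1)\ge1$, the theorem follows.
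\end{proof}

\begin{remark}
The proof also handles multisets of varying size. It stores up to $w$ keys in the first $|T|$ cells of an array, in an order that depends only on $T$, and relocates at most $c$ other keys in each insertion or deletion.
\end{remark}

\section{Densification into Hamming Space}\label{sec:densification}

Let $t>w$. We identify a binary vector of length $t$ with $w$ ones with its support, a $w$-subset of $\{0,\dots,t-1\}$. The Hamming distance between the vectors $S$ and $S'$ is $2|S\setminus S'|$.

\begin{definition}
Let $\Sigma$ be any set. A map $\psi$ from the $w$-subsets of $\{0,\dots,t-1\}$ to $\Sigma^m$ has \emph{distortion} at most $K$ if there is $\lambda>0$ such that for all $S,S'$,
\[
\lambda\,|S\setminus S'|\ \le\ \Ham(\psi(S),\psi(S'))\ \le\ K\lambda\,|S\setminus S'|.
\]
Here $\Ham$ counts the coordinates in which two vectors differ. We write $K_{w,t,m}$ for the least distortion of such a map, over all $\Sigma$.
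\end{definition}

\subsection{Upper bounds}

The reduction to assignment functions is due to~\cite{BKPTW22}. We repeat the short argument.

\begin{theorem}\label{thm:embed-upper}
For $t>w\ge2$ and $m\ge w$, with $L=\log^*t$, we have
\[
K_{w,t,m}\le s_{w,t}=O\left(\frac{L\log w}{\log(L+1)}\right).
\]
\end{theorem}

\begin{proof}
Let $\phi$ be an optimal assignment function, padded with $m-w$ constant coordinates. A worker that holds a task of $S\setminus S'$ under $\phi(S)$ holds a different task under $\phi(S')$. So $\Ham(\phi(S),\phi(S'))\ge|S\setminus S'|$. In the other direction, $S'$ is reached from $S$ by $|S\setminus S'|$ replacements, each of which changes at most $s_{w,t}$ coordinates. Now apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower bounds}

As in~\cite{BKPTW22}, the lower bound finds the shift of Example~\ref{ex:domino} inside a large domain. Their proof colors a set of tasks by the permutation used to assign it. A general embedding has no such permutation, so we color a shift by the set of coordinates that it changes.

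\begin{theorem}\label{thm:lower}
For $t>w\ge2$ and $m\ge w$, we have $K_{w,t,m}\ge\min\{w,\ \log^*t-\log^*m-4\}$.
\end{theorem}

For $x_0<x_1<\dots<x_j$, we say that the tuple $(x_1,\dots,x_j)$ \emph{follows} the tuple $(x_0,\dots,x_{j-1})$. A coloring of the increasing $j$-tuples of a set is \emph{proper} if no tuple has the same color as a tuple that follows it. We need the classical bound for such colorings (see, e.g.,~\cite{Linial92}), and include its proof.

\begin{lemma}\label{lem:shift}
Let $1\le j\le h+1$. Every proper coloring of the increasing $j$-tuples of an ordered set of size $\tow(h)$ uses at least $\tow(h-j+1)$ colors.
\end{lemma}

\begin{proof}
For $j=1$ all elements need distinct colors. Let $j\ge2$, and let $\chi$ be a proper coloring with $k$ colors. Color each increasing $(j-1)$-tuple $p$ by the set $\chi'(p)$ of colors of the increasing $j$-tuples that begin with $p$. Suppose that $p'$ follows $p$, and let $g$ be the $j$-tuple formed by their union. Then $g$ begins with $p$, and every $j$-tuple that begins with $p'$ follows $g$. Hence $\chi(g)\in\chi'(p)\setminus\chi'(p')$, and $\chi'$ is proper. By induction $2^k\ge\tow(h-j+2)$, as required.
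\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\log^*t$, $\ell=\log^*m$ and $r=\min\{w,L-\ell-4\}$. Distortion is always at least $1$, so we may assume $r\ge2$. Let $\psi$ have distortion at most $K$, with scale $\lambda$.

Let $X=\{0,\dots,\tow(L-2)-1\}$. Since $w\le\tow(\ell)\le\tow(L-2)$, we have $t>\tow(L-1)\ge2\,\tow(L-2)\ge|X|+w$. So we can fix a set $Z$ of $w-r$ domain elements outside $X$.

For an increasing tuple $p=(x_0,\dots,x_r)$ from $X$, let $I(p)\subseteq[m]$ be the set of coordinates in which
\[
\psi(Z\cup\{x_0,\dots,x_{r-1}\})\qquad\text{and}\qquad\psi(Z\cup\{x_1,\dots,x_r\})
\]
differ. A \emph{run} is a sequence of such tuples, each following the previous one, that all have the same value of $I$. As in standard proofs of Erd\H{o}s--Szekeres type theorems (see~\cite{MS14}), let $\mathrm{len}(p)$ be the largest number of tuples in a run that ends at $p$. If $p'$ follows $p$ and $I(p')=I(p)$, then $\mathrm{len}(p')>\mathrm{len}(p)$. So $p\mapsto(I(p),\mathrm{len}(p))$ is a proper coloring.

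If no run had $r$ tuples, then the number of colors would be less than
\[
r\,2^m\le 4^m\le 2^{2^m}\le\tow(\ell+2)\le\tow(L-2-r).
\]
This contradicts Lemma~\ref{lem:shift} with $h=L-2$ and $j=r+1$. So there is a run with $r$ tuples.

That is, there are $x_0<\dots<x_{2r-1}$ in $X$ and a set $I\subseteq[m]$ with the following property. Writing $S_i=Z\cup\{x_i,\dots,x_{i+r-1}\}$, the vectors $\psi(S_i)$ and $\psi(S_{i+1})$ differ exactly on $I$, for every $0\le i<r$. In particular, $\psi(S_0)$ and $\psi(S_r)$ agree outside $I$. Since $|S_0\setminus S_r|=r$ and $|S_0\setminus S_1|=1$,
\[
\lambda r\ \le\ \Ham(\psi(S_0),\psi(S_r))\ \le\ |I|\ =\ \Ham(\psi(S_0),\psi(S_1))\ \le\ K\lambda.
\]
Therefore $K\ge r$.
\end{proof}

Combining the upper and lower bounds proves Theorem~\ref{thm:intro-tight}.

\begin{corollary}\label{cor:tight}
Fix constants $c\ge1$ and $0<\gamma\le1$.
\begin{enumerate}
\item Let $L=\log^*t$ be sufficiently large, and suppose that $2\le w\le L^c$ and $w\le m\le\tow(\lfloor L/2\rfloor)$. Then both $s_{w,t}$ and $K_{w,t,m}$ are $\Theta(\min\{w,L\})$.
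\item For sufficiently large $w$, the least $t$ with $s_{w,t}\ge\gamma w$ satisfies $\log^*t=\Theta(w)$.
\end{enumerate}
The implied constants depend only on $c$ and $\gamma$.
\end{corollary}

\begin{proof}
For Item~1, note that $t>w$ when $L$ is large, and that $\log w\le c\log(L+1)$. Theorems~\ref{thm:lower}, \ref{thm:embed-upper} and~\ref{thm:upper}, together with the trivial bound $s_{w,t}\le w$, give
\[
\min\{w,L/2-4\}\ \le\ K_{w,t,m}\ \le\ s_{w,t}\ \le\ \min\{w,CcL\}.
\]

For Item~2, taking $t=\tow(w+\log^*w+4)$ gives $s_{w,t}\ge K_{w,t,w}\ge w$. Conversely, suppose that $s_{w,t}\ge\gamma w$, and let $L=\log^*t$. By Theorem~\ref{thm:upper}, $\gamma w\le CL\log w/\log(L+1)$. For large $w$ this rules out $L\le\sqrt w$. Hence $\log w\le2\log(L+1)$, and so $L\ge\gamma w/(2C)$.
\end{proof}

\end{document}
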